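# Fully Nonparametric Inference for Recurrent Scalar Diffusions at a Fixed Sampling Interval

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the drift and the diffusion function of a scalar diffusion from equispaced observations whose spacing does not shrink. The process must be recurrent. On an interval around the point of interest, its coefficients must be $r\ge1$ times continuously differentiable and its diffusion function positive. Stationarity, mixing and growth conditions are not needed. As the time span grows, the estimators converge almost surely. Normalized by the chronological local time $\overline L$, they are jointly asymptotically normal, with variances that can be estimated. For each such process, a suitable bandwidth gives pointwise errors of order $\overline L^{-r/(2r+5)}$ for the drift and $\overline L^{-(r+1)/(2r+5)}$ for the diffusion function. The infill requirement is thus removed from the limit theory of Bandi and Phillips, at the price of different estimators and of the slower rates known from stationary low-frequency estimation.

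KEYWORDS: Aliasing, Diffusion, Drift, Local time, Low-frequency data, Nonparametric estimation, Null recurrence.

JEL CLASSIFICATION: C14, C22

## 1. INTRODUCTION

Interest rates, exchange rates and macroeconomic aggregates are often modelled as diffusions. Many of these series are recorded at a frequency that the econometrician cannot choose, and many are too persistent for stationarity to be taken for granted. Nonparametric theory has so far dealt with these two difficulties one at a time.

Bandi and Phillips (2003) dealt with nonstationarity. They showed that kernel averages of increments and squared increments estimate both coefficients of a recurrent diffusion, and that the errors are asymptotically normal after scaling by local time (Theorems 3 and 5 of the 2001 version). The sampling interval $\Delta$ must tend to zero, and it must do so quickly relative to the growth of local time. Later refinements and extensions, such as Aït-Sahalia and Park (2016), Bandi and Moloche (2018) and McErlean and Wu (2026), also let $\Delta\to0$. At a fixed $\Delta$, estimators of this type are in general inconsistent.

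Work at a fixed $\Delta$ builds on the operator methods of Hansen and Scheinkman (1995) and Hansen, Scheinkman and Touzi (1998). Gobet, Hoffmann and Reiß (2004) estimated an eigenpair of the transition operator and obtained minimax rates for stationary reflected diffusions. Reiß (2006) treated the stationary case on the real line, and Chorowski (2018) gave a volatility estimator that is optimal at both high and low frequency. Limit distributions are available under ergodicity when one coefficient is parametric (Aït-Sahalia (1996), Kristensen (2010), Söhl and Trabs (2016)). A null recurrent diffusion has no spectral gap and need not have any square integrable eigenfunction, so these methods do not apply to it. In the null recurrent case, Karlsen and Tjøstheim (2001) estimate conditional moments of the observed chain, and Brutsche, Hahn and Rohde (2026) study a three-parameter threshold diffusion.

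This paper gives a limit distribution theory for both coefficients, at any fixed $\Delta$, under recurrence and local regularity alone. We know of no published result of this kind. Outside a window around the point of interest the dynamics are unrestricted, and an observation that falls there matters only through the side on which it falls.

The method has two stages. First, a balance identity for the derivative of the conditional distribution function gives the scale density in closed form. Together with the occupation density, this determines the generator on the window up to a multiplicative constant, which fixes the unit of time. Second, we recover that constant from autocovariances at logarithmically many lags, using weights that cancel the aliasing caused by discrete sampling. The second stage replaces the eigenvalue used in spectral methods, and its error does not affect the limit law.

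Section 2 states the model, and Section 3 collects four lemmas. The estimators are defined in Section 4 and their properties are given in Section 5. Section 6 concludes. Proofs are in Appendix A, and Appendix B lists the notation.

## 2. THE MODEL, ASSUMPTIONS AND FUNCTIONS OF INTEREST

**Assumption 1:**

(i) *$X$ is a regular, recurrent diffusion without killing on an interval $\mathfrak D$. Its initial law is arbitrary.*

(ii) *While in an open interval $\mathfrak O\subset\mathfrak D$, the process solves*
$$dX_t=\mu(X_t)dt+\sigma(X_t)dB_t,\tag{2.1}$$
*where $\mu,\sigma\in C^r(\mathfrak O)$ for an integer $r\ge1$, and $\sigma>0$ on $\mathfrak O$.*

**Remark 1:** The recurrent processes studied by Bandi and Phillips satisfy Assumption 1 with $r=1$ and $\mathfrak O=\mathfrak D$. The assumption also allows reflecting boundaries and irregular coefficients outside $\mathfrak O$.

We observe $Y_i=X_{i\Delta}$ for $0\le i\le n$. The interval $\Delta>0$ is fixed and $T=n\Delta\to\infty$. Choose compact intervals $J\subset\mathfrak O$ and $I=[x_-,x_+]\subset\operatorname{int}J$, with $x_-<x_+$. We estimate $\mu$ and $\sigma^2$ on $I$. The effective sample size is the random number
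$$N=\#\{0\le i<n:\ Y_i\in J\}.$$
The chronological local time $\overline L_X(T,\cdot)$ is the continuous Lebesgue density, on $\mathfrak O$, of the occupation measure of $(X_t)_{t\le T}$.

Let $S$ be the scale function and $m$ the speed measure, normalized so that $m(J)=1$. We write $m(x)$ for the density of $m$ on $\mathfrak O$. There the generator and the coefficients are
$$\mathcal Aw=\frac1m\Big(\frac{w'}{S'}\Big)',\qquad \sigma^2=\frac{2}{mS'},\qquad \mu=-\frac{\sigma^2}{2}(\log S')'.\tag{2.2}$$

We use the following classical facts (Itô and McKean (1965, Section 4.11), Borodin and Salminen (2002, Chapter II)). The process has a transition density $p_t(x,y)$ with respect to $m$ that is positive, symmetric and jointly continuous. The operators $P_t=e^{t\mathcal A}$ are self-adjoint contractions on $L^2(m)$, and $m$ is invariant. Finally, $\mathbf E^z\overline L_X(t,x)=m(x)\int_0^tp_u(z,x)du$ for $x\in\mathfrak O$.

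## 3. TRANSITION AND OCCUPATION PRELIMINARIES

For $x,y\in\mathfrak O$ define
$$F(x,y)=\mathbf P^x(Y_1>y),\qquad q(x,y)=\partial_1F(x,y).$$

**Lemma 1: (Smoothness)** *Under Assumption 1, $\partial_1^j\partial_2^lF$ exists and is continuous on $\mathfrak O^2$ for $j\le r+2$ and $l\le r+1$.*

**Lemma 2: (The Balance Identity)** *Under Assumption 1, $q>0$ on $\mathfrak O^2$ and*
$$\frac{q(x,y)}{q(y,x)}=\frac{S'(x)}{S'(y)}.\tag{3.1}$$

Identity (3.1) expresses the reversibility of the dual process of Siegmund (1976). It is also a pointwise form of the commutation between $\mathcal A$ and $P_\Delta$, which Hansen and Scheinkman (1995) used for identification up to scale.

We write $a\preceq b$ if, for every $\eta>0$, almost surely $|a|\le N^\eta b$ for all large $n$.

**Lemma 3: (Averages over Visits)** *Under Assumption 1, $N\to\infty$ a.s. For each value of $N$, consider a nonrandom family of at most $N^C$ bounded functions $g(y_0,\dots,y_k)$, with $k\le4\log N$, that vanish for $y_0\notin J$. Uniformly over the family,*
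$$\frac1N\sum_{i<n}g(Y_i,\dots,Y_{i+k})-\mathbf E^mg\ \preceq\ \Big(\frac{\mathbf E^mg^2}{N}\Big)^{1/2}+\frac{1+\|g\|_\infty}{N}.$$
*The bound persists if the terms with $i>n-k$ are omitted. It also holds for a family indexed by a fixed compact subset of $\mathbb R^2$, if the family is Lipschitz in sup norm with constant $N^C$.*

**Lemma 4: (Limit Theory over Visits)** *Let Assumption 1 hold, and let $x\in I$, $\psi\in C_c^\infty(\mathbb R)$ and $h=h_0N^{-\alpha}$ with $h_0>0$ and $0<\alpha<1/5$. Let $f$ be bounded, with $z\mapsto\operatorname{Var}^zf(Y_1)$ continuous at $x$. Then*
$$\frac1{\sqrt{Nh}}\sum_{i<n}\psi\Big(\frac{Y_i-x}{h}\Big)\{f(Y_{i+1})-P_\Delta f(Y_i)\}\Rightarrow\mathbf N\Big(0,\ m(x)\operatorname{Var}^xf(Y_1)\int\psi^2\Big).$$

Like Karlsen and Tjøstheim (2001), we prove this with the splitting technique of Nummelin (1978). We do not need return times with regularly varying tails.

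## 4. ECONOMETRIC ESTIMATION

**Assumption 2:** *The kernel $K$ is a symmetric $C^\infty$ probability density supported on $[-1,1]$. The weight $\chi$ is a $C^\infty$ probability density supported in $\operatorname{int}I$. The bandwidths are*
$$h=h_0N^{-\alpha},\qquad b=h^{5/2},\qquad\text{where } h_0>0\ \text{ and }\ \frac1{2r+5}\le\alpha<\frac15 .$$

Define
$$\ell(x)=\int\chi(y)\log\frac{q(x,y)}{q(y,x)}\,dy,\qquad c=\Delta\exp\Big(-\int\chi\log S'\Big).$$
By (3.1), $\ell=\log S'-\int\chi\log S'$. Hence (2.2) becomes
$$\sigma^2=\frac{2c\,e^{-\ell}}{\Delta\,m},\qquad\mu=-\frac{\sigma^2}{2}\ell'.\tag{4.1}$$
We estimate $m$, $\ell$ and $c$ in turn.

*The first stage.* Put
$$U(z)=(1,z,\dots,z^{r+2})^\top,\quad\Gamma=\int UU^\top K,\quad K_*=e_1^\top\Gamma^{-1}UK,\quad\overline K(z)=\int_{-\infty}^zK_*,$$
where $e_1$ is the first unit vector. The kernel $K_*$ integrates to one, and its moments of orders $1,\dots,r+2$ vanish. With $z_i=(Y_i-x)/h$, the local polynomial weights are
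$$w_i(x)=\frac{e_1^\top\widehat\Gamma(x)^{-1}(UK)(z_i)}{Nh},\qquad\widehat\Gamma(x)=\frac1{Nh}\sum_{i<n}(UU^\top K)(z_i).$$
Set
$$\widehat m(x)=\frac1{Nb}\sum_{i<n}K_*\Big(\frac{Y_i-x}b\Big),\qquad\widehat F(x,y)=\sum_{i<n}w_i(x)\overline K\Big(\frac{Y_{i+1}-y}{b}\Big),$$
$$\widehat q=\partial_1\widehat F,\qquad\widehat\ell(x)=\int\chi(y)\log\frac{\widehat q(x,y)}{\widehat q(y,x)}\,dy.\tag{4.2}$$

*The second stage.* Let $S_0(x)=\int_{x_-}^xe^{\ell}$ and $\mathcal A_0=\Delta\mathcal A/c$. On $I$ we have $\mathcal A_0=\frac{d}{dm}\frac{d}{dS_0}$, so the first stage estimates this operator. With $\widehat S_0(x)=\int_{x_-}^xe^{\widehat\ell}$, its estimated Green operator on $I$ is
$$\widehat{\mathcal G}\phi(z)=\frac1N\sum_{i<n,\ Y_i\in I}\widehat S_0(z\wedge Y_i)\Big\{1-\frac{\widehat S_0(z\vee Y_i)}{\widehat S_0(x_+)}\Big\}\phi(Y_i).$$
The tuning constants are
$$M=\lceil\log\log N\rceil,\quad d=2M+1,\quad\tau=(\log N)^{-4},\quad k_0=\frac{2\log N}{M},\quad v=\frac{\log N}{M^2}.$$
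Let $\widehat R=\widehat{\mathcal G}(\tau+\widehat{\mathcal G})^{-1}$. For $0\le j\le d$ and $k\ge1$ define
$$\widehat g_j=\tau^{-j}(\widehat R-1)^j\widehat R^{\,d-j}\chi,\qquad\widehat a_{jk}=\frac1N\sum_{i=0}^{n-k}\widehat g_j(Y_i)\chi(Y_{i+k}),$$
with $\widehat g_j=0$ outside $I$. Finally, write $D=d/dt$ and
$$Q(z)=z\prod_{l=1}^M(z^2+4\pi^2l^2),\qquad\omega(t)=e^{-(t-k_0)^2/(2v)},$$
$$\widehat H(\theta)=\sum_{1\le k\le2k_0}\ \sum_{j=0}^d\frac{\theta^j}{j!}\,[Q^{(j)}(D)\omega](k)\ \widehat a_{jk}.\tag{4.3}$$
Let $\widehat c$ be the smallest minimizer of $|\widehat H|$ on $[0,M]$. The estimators are
$$\widehat\sigma^2(x)=\frac{2\widehat c\,e^{-\widehat\ell(x)}}{\Delta\,\widehat m(x)},\qquad\widehat\mu(x)=-\frac{\widehat\sigma^2(x)}2\,\widehat\ell\,'(x).\tag{4.4}$$
They are set to zero if any step is undefined. The proofs show that, almost surely, this happens for only finitely many $n$.

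To see the idea behind (4.3), note that $c^j\widehat a_{jk}$ estimates $\Phi^{(j)}(k)$, where $\Phi$ is a smoothed autocovariance function of $\chi(X)$ in continuous time. By Leibniz's rule, $\widehat H(c)$ estimates $\sum_k[Q(D)(\omega\Phi)](k)$. The corresponding integral over time is negligible because $Q(0)=0$. The sum differs from the integral by aliases at the frequencies $2\pi l$. The other zeros of $Q$ remove the aliases with $|l|\le M$, and the Gaussian factor damps the rest. Combining derivative samples with a Gaussian multiplier is a known device in sampling theory (Asharabi and Prestin (2015)). Here the derivatives are available only in an unknown unit of time, and we solve for that unit.

## 5. MAIN RESULTS

### 5.1. *Local Time and the Unit of Time*

**Theorem 1: (Estimation of the Chronological Local Time)** *Under Assumptions 1 and 2, with $\Delta$ fixed and $T\to\infty$,*
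$$\Delta N\widehat m(x)/\overline L_X(T,x)\to1\quad\text{a.s., for each }x\in I.$$

**Theorem 2: (Estimation of the Unit of Time)** *Under the same conditions, $\widehat c-c\preceq(Nh)^{-1/2}$.*

### 5.2. *Function Estimation of the Drift and the Diffusion*

**Theorem 3: (Almost Sure Convergence)** *Under Assumptions 1 and 2, with $\Delta$ fixed and $T\to\infty$,*
$$\sup_I|\widehat\mu-\mu|\preceq(Nh^5)^{-1/2},\qquad\sup_I|\widehat\sigma^2-\sigma^2|\preceq(Nh^3)^{-1/2}.$$
*In particular, both estimators converge uniformly on $I$ with probability one.*

For the limit law, put $\kappa_j=\int(K_*^{(j)})^2$ and $f_x(z)=\int_{-\infty}^z\chi(y)/q(x,y)\,dy$, and let
$$V(x)=\operatorname{Var}^xf_x(Y_1)=\iint\chi(y)\chi(z)\frac{F(x,y\vee z)-F(x,y)F(x,z)}{q(x,y)q(x,z)}\,dy\,dz.\tag{5.1}$$
Since $f_x$ is not constant and $p_\Delta>0$, we have $V(x)>0$.

**Theorem 4: (The Joint Limiting Distribution)** *Let Assumptions 1 and 2 hold, let $\Delta>0$ be fixed, and let $T\to\infty$. For each $x\in I$,*
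$$\sqrt{\frac{\overline L_X(T,x)}{\Delta}}\begin{pmatrix}h^{5/2}\{\widehat\mu(x)-\mu(x)\}\\[2pt]h^{3/2}\{\widehat\sigma^2(x)-\sigma^2(x)\}\end{pmatrix}\Rightarrow\mathbf N\left(0,\ \sigma^4(x)V(x)\begin{pmatrix}\kappa_2/4&0\\0&\kappa_1\end{pmatrix}\right).\tag{5.2}$$

**Corollary 1: (Feasible Inference)** *Let $\widehat V$ be the double integral in (5.1) computed from $\widehat F$ and $\widehat q$. Under the conditions of Theorem 4,*
$$\sqrt{\frac{N\widehat m(x)}{\widehat\sigma^4(x)\widehat V(x)}}\begin{pmatrix}2\kappa_2^{-1/2}h^{5/2}\{\widehat\mu(x)-\mu(x)\}\\[2pt]\kappa_1^{-1/2}h^{3/2}\{\widehat\sigma^2(x)-\sigma^2(x)\}\end{pmatrix}$$
*converges in law to a standard bivariate normal vector.*

**Remark 2: (The Rates of Convergence)** The choice $\alpha=1/(2r+5)$ gives
$$\widehat\mu(x)-\mu(x)=O_p\big(\overline L_X(T,x)^{-\frac r{2r+5}}\big),\qquad\widehat\sigma^2(x)-\sigma^2(x)=O_p\big(\overline L_X(T,x)^{-\frac{r+1}{2r+5}}\big).\tag{5.3}$$
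No bias appears in (5.2) even then, because the local polynomial has degree $r+2$ and $\partial_1^{r+2}F$ is continuous. For $r=2$ the rates are $T^{-2/9}$ and $T^{-1/3}$ under positive recurrence, and $T^{-1/9}$ and $T^{-1/6}$ for Brownian motion. Neither the bandwidths nor the confidence intervals require knowledge of the type of recurrence.

**Remark 3: (Censored Data)** For large $N$, the estimators are unchanged if every observation outside $J$ is replaced by the nearer endpoint of $J$.

### 5.3. *Relation to Gobet, Hoffmann and Reiß (2004)*

For a stationary diffusion reflected on $[0,1]$, with $(\sigma,\mu)$ in a ball of the Sobolev space $H^s\times H^{s-1}$, these authors prove that the minimax $L^2$ rates are $n^{-(s-1)/(2s+3)}$ for $\mu$ and $n^{-s/(2s+3)}$ for $\sigma^2$. Slower rates than under infill sampling are therefore a feature of the problem.

The exponents in (5.3) are theirs with $s=r+1$, and local time takes the place of $n$. Theorem 4 adds a limit law and dispenses with stationarity, compactness and the spectral gap. It also asks for $r$ derivatives of $\sigma$ where their smoothness class has $r+1$. This is possible because $S'$ has one more derivative than $\mu/\sigma^2$, while $m$ can be estimated with the smaller bandwidth $b$. Our statements hold for each fixed model, and we do not prove a minimax bound.

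### 5.4. *The Positive Recurrent Case*

**Corollary 2:** *Suppose, in addition to the conditions of Theorem 4, that $m(\mathfrak D)<\infty$. Then (5.2) holds with $\overline L_X(T,x)/\Delta$ replaced by $n\,m(x)/m(\mathfrak D)$, which is $n$ times the stationary density.*

No rate of mixing is needed for this conclusion.

### 5.5. *Implementation*

The first stage is a local polynomial regression. Applying $\widehat R$ amounts to solving a tridiagonal system on the ordered observations in $I$, and $\widehat H$ is a polynomial in one variable. The tuning constants of the second stage were chosen so that one rule works asymptotically for every recurrent process. We make no claim about their finite sample performance, or about the efficiency of the variance in (5.2).

## 6. CONCLUSION

Recurrence and local regularity suffice for nonparametric inference on both coefficients of a scalar diffusion, even when the sampling interval is fixed. Local time still governs the precision, and the cost of a fixed interval appears as higher powers of the bandwidth in the normalization. We have not addressed the efficient choice of $\chi$, or a single limit law that connects (5.2) with the infill theory as $\Delta\to0$.

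## APPENDIX A: PROOFS

Constants $C$ may depend on the model and may change from line to line. Bounds are asserted for large $N$.

**Proof of Lemma 1:** Call a smooth function $\phi$ a *ramp* if $\phi'\in C_c^\infty(\mathfrak O)$ and $\phi=0$ to the left of the support of $\phi'$. Dynkin's formula gives
$$P_t\phi=\phi+\int_0^tP_u\mathcal A\phi\,du.\tag{A.1}$$
In particular, $C_c^\infty(\mathfrak O)$ lies in the $L^2(m)$ domain of $\mathcal A$. By self-adjointness, every $w$ in that domain satisfies $(w'/S')'=m\mathcal Aw$ weakly on $\mathfrak O$. Integrating this equation gives, for each compact interval $J'\subset\mathfrak O$,
$$\|w\|_{C^1(J')}\le C(\|w\|_{L^2(m)}+\|\mathcal Aw\|_{L^2(m)}).$$

Let $w=P_tg$, where $t>0$ and $\|g\|_{L^2(m)}\le1$. By the spectral theorem, each $\mathcal A^kP_t$ is bounded. The last display and the equation
$$w''=2\sigma^{-2}(\mathcal Aw-\mu w'),\tag{A.2}$$
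both applied to $\mathcal A^kw$, show that $\mathcal A^kw$ is bounded in $C^2(J')$ uniformly in $g$. Differentiating (A.2) shows that each $w^{(j)}$, $j\le r+2$, is a finite combination of the functions $\mathcal A^kw$ and $(\mathcal A^kw)'$ with fixed continuous coefficients. These derivatives are therefore bounded and equicontinuous, uniformly in $g$.

By duality, $x\mapsto p_t(x,\cdot)$ is a $C^{r+2}$ map into $L^2(m)$. Since $p_\Delta(x,y)=\langle p_{\Delta/2}(x,\cdot),p_{\Delta/2}(y,\cdot)\rangle$, the derivatives $\partial_1^j\partial_2^lp_\Delta$ are continuous for $j,l\le r+2$.

For a ramp $\phi$, (A.1) gives $\mathcal AP_t\phi=P_t\mathcal A\phi$ on $\mathfrak O$, so $P_t\phi\in C^{r+2}$ by (A.2). If $\phi$ rises from 0 to 1, then $\mathbf 1_{(y,\infty)}-\phi\in L^2(m)$. Hence
$$F_t(\cdot,y):=P_t\mathbf 1_{(y,\infty)}=P_t\phi+P_t(\mathbf 1_{(y,\infty)}-\phi)$$
is $C^{r+2}$. The same decomposition shows that $t\mapsto F_t(\cdot,y)$ is $C^1$ from $(0,\infty)$ into $C^{r+2}(J')$, with $\partial_tF_t=\mathcal AF_t$. The lemma follows because $\partial_2F(x,y)=-p_\Delta(x,y)m(y)$ and $m\in C^r$. ∎

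**Proof of Lemma 2:** Let $\phi_1,\phi_2$ be ramps. Then $P_\Delta\phi_2=\int F(\cdot,y)\phi_2'(y)dy$. Integration by parts and (A.1) give
$$\iint\frac{q(x,y)}{S'(x)}\phi_1'(x)\phi_2'(y)\,dx\,dy=-\int P_\Delta\phi_2\,\mathcal A\phi_1\,dm=\int\frac{\phi_1'\phi_2'}{S'}dx-\int_0^\Delta\langle P_u\mathcal A\phi_2,\mathcal A\phi_1\rangle du.$$
The right side is symmetric in $\phi_1$ and $\phi_2$, so $q(x,y)/S'(x)$ is symmetric.

Two copies of $X$ that coalesce when they meet stay ordered. Hence $q_t:=\partial_1F_t(\cdot,y)\ge0$. Differentiating the backward equation shows that $q_t$ is a classical solution of
$$\partial_tq_t=\tfrac12\sigma^2q_t''+(\sigma\sigma'+\mu)q_t'+\mu'q_t .$$
By the strong maximum principle (Nirenberg (1953)), a nonnegative solution that vanishes at $(\Delta,x)$ vanishes on $(0,\Delta]\times\mathfrak O$. Then $F_t(\cdot,y)$ would be constant on $\mathfrak O$ for all small $t$. This is impossible, because as $t\to0$ it tends to 0 on the left of $y$ and to 1 on the right. ∎

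**Proof of Lemma 3:** The process returns to the midpoint of $J$ at arbitrarily late times. After each return it stays in $J$ for a time $\Delta$ with a fixed positive probability. So $(Y_i)$ visits $J$ at infinitely many times $i_1<i_2<\cdots$.

The transition kernel of the chain $(Y_{i_j})_j$ is reversible with respect to $m_J:=m|_J$, as is seen by reversing each excursion from $J$. It is bounded below by $2\gamma m_J$, where $2\gamma=\min_{J^2}p_\Delta>0$. From any starting point, its law after $j$ steps is therefore within $(1-\gamma)^j$ of $m_J$ in total variation.

Treat $N$ as a deterministic integer, and consider the blocks $(Y_{i_j},\dots,Y_{i_j+k})$ for $j\le N$. Block $j$ is determined by time $i_{j+k}$. Put $\beta=\lceil\log^2N\rceil$, discard the first $\beta$ blocks, and group the others according to $j$ modulo $\beta$. The joint law of each group is within $N(1-\gamma)^{\beta-k}$ of that of independent blocks started from $m_J$. By Bernstein's inequality, the centered sum of $g$ over a group is at most
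$$C\{(N\,\mathbf E^mg^2)^{1/2}+\beta\|g\|_\infty\}$$
in absolute value, except with probability $2e^{-\beta}+N(1-\gamma)^{\beta-k}$.

These probabilities are summable over the groups, the family and $N$. By the Borel–Cantelli lemma, the bound holds for all large integers $N$, and hence at the random value. Omitting the last terms costs at most $k\|g\|_\infty/N$. A Lipschitz family is reduced to a finite one by a grid of mesh $N^{-C-1}$. ∎

**Proof of Lemma 4:** *Step 1: regeneration.* Choose a nondegenerate compact interval $J_0\subset J$ disjoint from $I$. Construct the chain so that, whenever $Y_i\in J_0$, with probability $\gamma$ the next value is drawn afresh from $m_J$. The times of these fresh draws cut the path into an initial segment followed by independent, identically distributed cycles.

Cycle $l$ has length $\delta_l$ and makes $\nu_l$ visits to $J$. From every point of $J$, a fresh draw occurs within two steps with probability bounded away from zero. So $\nu_l$ has an exponential tail. Put $\bar\nu=\mathbf E\nu_1$. By the strong law and Lemma 3, the mean occupation measure of a cycle, restricted to $J$, is $\bar\nu m_J$.

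For a nonrandom bandwidth $h'$, let
$$\zeta_l(h')=h'^{-1/2}\sum_{i\in\text{cycle }l}\psi\Big(\frac{Y_i-x}{h'}\Big)\{f(Y_{i+1})-P_\Delta f(Y_i)\}.$$
A cycle ends in $J_0$, so for small $h'$ its last summand vanishes. Thus $\zeta_l(h')$ depends on cycle $l$ alone. The summands are martingale differences, and $|\zeta_l(h')|\le C\nu_lh'^{-1/2}$. Therefore, as $h'\to0$,
$$\mathbf E\zeta_l=0,\qquad\mathbf E\zeta_l^2\to\varsigma^2:=\bar\nu\,m(x)\operatorname{Var}^xf(Y_1)\int\psi^2,\qquad\mathbf E\zeta_l^4\le Ch'^{-2}.\tag{A.3}$$

Condition on the initial segment, and count time from its end. Put $s_k=\delta_1+\dots+\delta_k$ and $\Lambda_n=\#\{k\ge1:s_k\le n\}$. Almost surely $N/\Lambda_n\to\bar\nu$. The initial segment and the last, incomplete cycle contain $O(\log N)$ visits a.s. It is therefore enough to prove that
$$W_n:=\Lambda_n^{-1/2}\sum_{l\le\Lambda_n}\zeta_l(h)\Rightarrow\mathbf N(0,\varsigma^2).$$

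*Step 2: the size of $\Lambda_n$.* Let $u_n=\mathbf E(\Lambda_n+1)=\sum_{k\ge0}\mathbf P(s_k\le n)$, which tends to infinity. Wald's identity gives $u_n\mathbf E(\delta_1\wedge n)\le2n$, as in Erickson (1973). Hence
$$\mathbf P(\Lambda_n<k)\le k\,\mathbf E(\delta_1\wedge n)/n\le2k/u_n.$$
Together with Markov's inequality, this yields, for $a>1$,
$$\limsup_n\mathbf P\big(\Lambda_n/u_n\notin[1/a,a]\big)\le3/a.\tag{A.4}$$

*Step 3: asymptotic independence.* Fix $t>0$ and set
$$k_t=\lfloor tu_n\rfloor,\qquad h_t=h_0(\bar\nu k_t)^{-\alpha},\qquad W_n(t)=k_t^{-1/2}\sum_{l\le k_t}\zeta_l(h_t).$$
Since $k_th_t^2\to\infty$, (A.3) and Lyapunov's theorem give $W_n(t)\Rightarrow\mathbf N(0,\varsigma^2)$. We claim that, for every bounded Lipschitz $\varphi$ and real $\theta$,
$$\mathbf E\big[e^{\mathrm i\theta W_n(t)}\varphi(\Lambda_n/u_n)\big]-e^{-\theta^2\varsigma^2/2}\,\mathbf E\varphi(\Lambda_n/u_n)\to0.\tag{A.5}$$

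Let $D_l$ be the martingale differences of $\varphi(\Lambda_n/u_n)$ in the filtration of the cycles. Let $\Lambda_n^{(l)}\ge\Lambda_n$ be the count obtained when $\delta_l$ is replaced by zero. It is independent of cycle $l$, and
$$\mathbf E(\Lambda_n^{(l)}-\Lambda_n)=\sum_{k\ge l}\{\mathbf P(s_{k-1}\le n)-\mathbf P(s_k\le n)\}=\mathbf P(s_{l-1}\le n).$$
So $\mathbf E|D_l|\le2\operatorname{Lip}(\varphi)\mathbf P(s_{l-1}\le n)/u_n$, and hence $\sum_l\mathbf E|D_l|\le2\operatorname{Lip}(\varphi)$.

For $l\le k_t$ define
$$\mathcal E_l=\prod_{j\le l}\frac{e^{\mathrm i\theta\zeta_j(h_t)/\sqrt{k_t}}}{\mathbf Ee^{\mathrm i\theta\zeta_j(h_t)/\sqrt{k_t}}}.$$
This martingale is bounded uniformly in large $n$, and $|\mathcal E_l-\mathcal E_{l-1}|\le C\nu_l(k_th_t)^{-1/2}\le C\nu_lu_n^{-2/5}$. Moreover,
$$\mathbf E[(\mathcal E_{k_t}-1)\varphi(\Lambda_n/u_n)]=\sum_{l\le k_t}\mathbf E[(\mathcal E_l-\mathcal E_{l-1})D_l].$$
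Split each term according to whether $\nu_l\le u_n^{1/4}$. The sum is then bounded by $Cu_n^{-3/20}+Ck_t\mathbf P(\nu_1>u_n^{1/4})$, which tends to zero. This proves (A.5).

*Step 4: the random index and bandwidth.* We argue in the manner of Anscombe (1952). For small $\eta>0$ let
$$\Omega_n(t)=\sup\Big\{\Big|k^{-1/2}\sum_{l\le k}\zeta_l(h')-W_n(t)\Big|:\ |k/k_t-1|\le\eta,\ |h'/h_t-1|\le\eta\Big\}.$$
By (A.3) and Doob's inequality,
$$\mathbf E\max_{j\le k}\Big|\sum_{l\le j}\zeta_l(h')\Big|^4\le C(k^2+kh'^{-2}).$$
The same bound holds for $h'\partial_{h'}\zeta_l(h')$, which has the form of $\zeta_l$ with $\psi$ replaced by $-\psi/2-z\psi'$. Thus varying $k$ contributes $C\sqrt\eta+o(1)$ to the $L^4$ norm of $\Omega_n(t)$. Integrating the derivative in $h'$ shows that varying $h'$ contributes $C\eta$. So $\limsup_n\mathbf E\Omega_n(t)^4\le C\eta^2$.

Choose at most $C_a/\eta$ nonnegative Lipschitz functions $\varphi_j$, supported in intervals $[t_j(1-\eta/2),t_j(1+\eta/2)]$, whose sum is at most one and equals one on $[1/a,a]$. With probability tending to one, $|W_n-W_n(t_j)|\le\Omega_n(t_j)$ whenever $\varphi_j(\Lambda_n/u_n)>0$. Also $\limsup_n\mathbf E\max_j\Omega_n(t_j)\le C_a\eta^{1/4}$. By (A.4) and (A.5),
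$$\limsup_n\big|\mathbf Ee^{\mathrm i\theta W_n}-e^{-\theta^2\varsigma^2/2}\big|\le6/a+C_a|\theta|\eta^{1/4}.$$
Let $\eta\to0$ and then $a\to\infty$. ∎

The theorems rest on the following bounds for the first stage. Put $\varepsilon=(Nh^3)^{-1/2}$. By Assumption 2,
$$h^{r+1}=O(\varepsilon),\qquad\text{and }h\text{ and }\varepsilon/h\text{ decay as powers of }N.\tag{A.6}$$
Write $E=\widehat F-F$ and
$$Z_j(x)=\int\chi(y)\frac{\partial_1^jE(x,y)}{q(x,y)}dy.$$

**Lemma 5:** *Under Assumptions 1 and 2, the following hold uniformly on $I$ or $I^2$:*

(a) $\widehat m-m\preceq\varepsilon h^{1/4}$;

(b) $\partial_1^j\partial_2^lE\preceq\varepsilon h^{1-j-5l/4}$ *for $j\le2$ and $l\le1$;*

(c) $\widehat\ell-\ell-Z_1\preceq\varepsilon h$ *and* $\widehat\ell\,'-\ell'-Z_2\preceq\varepsilon h^{-1/4}$;

(d) $\widehat S_0-S_0\preceq\varepsilon h$.

*Moreover, for fixed $x\in I$ and $j=1,2$, almost surely*
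$$Z_j(x)=\frac{(-1)^j}{Nh^{1+j}m(x)}\sum_{i<n}K_*^{(j)}(z_i)\{f_x(Y_{i+1})-P_\Delta f_x(Y_i)\}+o(\varepsilon h^{1-j}).\tag{A.7}$$

**Proof of Lemma 5:** (a) By Lemma 3, the error is $\preceq(Nb)^{-1/2}+b^r$. The first term equals $\varepsilon h^{1/4}$, and $b^r\le h^{r+3/2}=O(\varepsilon h^{1/2})$.

(b) Apply Lemma 3 to the derivatives of $UU^\top K$, and use $m\in C^1$. This gives $h^j\widehat\Gamma^{(j)}-\mathbf 1_{\{j=0\}}m\Gamma\preceq h$ for $j\le2$. Hence
$$h^j(\widehat\Gamma^{-1})^{(j)}-\mathbf 1_{\{j=0\}}(m\Gamma)^{-1}\preceq h.\tag{A.8}$$
A further application, to $|(UK)^{(j)}|$, shows that eventually $\sum_i|w_i^{(j)}(x)|\le Ch^{-j}$.

Let $F_b(x,y)=\int K_*(z)F(x,y+bz)dz$ and
$$\xi_i(y)=\overline K((Y_{i+1}-y)/b)-F_b(Y_i,y),$$
so that $\mathbf E[\xi_i(y)\mid Y_i]=0$. Then $E=E_0+E_1+E_2$, where
$$E_0=\sum_iw_i(x)\xi_i(y),\qquad E_1=\sum_iw_i(x)F_b(Y_i,y)-F_b(x,y),\qquad E_2=F_b-F.$$

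First, $E_0=e_1^\top\widehat\Gamma^{-1}\Xi$, where $\Xi=(Nh)^{-1}\sum_i(UK)(z_i)\xi_i(y)$. The variables $(UK)^{(j)}(z_i)\xi_i^{(l)}(y)$ have mean zero and are bounded by $Cb^{-l}$. Their second moments under $\mathbf E^m$ are at most $Chb^{-l}$, because $p_\Delta$ is bounded on $J^2$. Since $Nhb\to\infty$, Lemma 3 gives
$$\partial_1^j\partial_2^l\Xi\preceq h^{-j}(Nhb^l)^{-1/2}=\varepsilon h^{1-j-5l/4}.\tag{A.9}$$
By (A.8), the same bound holds for $E_0$.

Second, the weights reproduce polynomials of degree $r+2$ identically in $x$. Subtract from $\partial_2^lF_b(\cdot,y)$ its Taylor polynomial of that degree at the point of evaluation. By Lemma 1, the remainder is uniformly $o(h^{r+2})$ on the support of the weights. So
$$\partial_1^j\partial_2^lE_1=o(h^{r+2-j})=o(\varepsilon h^{1-j}).$$

Third, Lemma 1 gives $\partial_1^j\partial_2^lE_2=O(b^{r+1-l})$. This is $o(\varepsilon h)$ for $l=0$ and $O(\varepsilon h^{1/2})$ for $l=1$. Part (b) follows.

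(c) By (b) and Lemma 2, $\widehat q-q\preceq\varepsilon$, and $\widehat q$ is eventually bounded away from zero on $I^2$. Expanding the logarithms gives
$$\widehat\ell(x)-\ell(x)-Z_1(x)+\int\chi(y)\frac{\partial_1E(y,x)}{q(y,x)}dy\preceq\varepsilon^2 .$$
After integration by parts in $y$, the integral is bounded by $C\sup|E|\preceq\varepsilon h$. Also $\varepsilon^2\le\varepsilon h$, so the first claim holds.

For the second claim, use
$$\widehat\ell\,'(x)=\int\chi(y)\Big\{\frac{\partial_1\widehat q}{\widehat q}(x,y)-\frac{\partial_2\widehat q}{\widehat q}(y,x)\Big\}dy .$$
It follows that
$$\widehat\ell\,'(x)-\ell'(x)=Z_2(x)-\int\chi(y)\frac{\partial_1\partial_2E(y,x)}{q(y,x)}dy+O\big(\|\partial_1E\|_\infty\{1+\|\partial_1^2E\|_\infty+\|\partial_1\partial_2E\|_\infty\}\big).$$
After integration by parts, the integral is bounded by $C\sup|\partial_2E|\preceq\varepsilon h^{-1/4}$. The remainder is $\preceq\varepsilon(1+\varepsilon h^{-5/4})\preceq\varepsilon h^{-1/4}$.

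(d) By (b) and (c), $\widehat S_0(x)-S_0(x)-\int_{x_-}^xe^\ell Z_1\preceq\varepsilon h$. Integration by parts in the first argument of $E$ bounds the last integral, boundary terms included, by $C\sup|E|\preceq\varepsilon h$.

It remains to prove (A.7). The terms $E_1$ and $E_2$ contribute $o(\varepsilon h^{1-j})$. By (A.8) and (A.9),
$$\partial_1^jE_0-m^{-1}e_1^\top\Gamma^{-1}\partial_1^j\Xi\preceq\varepsilon h^{2-j}.$$
Integrating against $\chi(y)/q(x,y)$ gives (A.7) with $f_x$ replaced by
$$f_x^b(z)=\int\overline K((z-y)/b)\frac{\chi(y)}{q(x,y)}dy.$$
Now $\|f_x^b-f_x\|_\infty\le Cb$. By Lemma 3, replacing $f_x^b$ with $f_x$ costs $\preceq b\,\varepsilon h^{1-j}$. ∎

**Proof of Theorem 1:** By the proof of Lemma 3, $(Y_i)$ is Harris recurrent. So is the chain of path segments $(X_{i\Delta+t})_{0\le t\le\Delta}$, whose invariant measure is $\mathbf P^m$. The ratio limit theorem (Meyn and Tweedie (1993, Theorem 17.3.2)) states that, for such a chain, the ratio of two integrable additive functionals converges a.s. to the ratio of their invariant means. Here $\mathbf E^m\overline L_X(\Delta,x)=\Delta m(x)$ and $\mathbf E^m\mathbf 1_J(Y_0)=1$. Hence $\overline L_X(T,x)/N\to\Delta m(x)$ a.s. Lemma 5(a) completes the proof. ∎

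**Proof of Theorem 2:** We use repeatedly that $(C\log N)^{Cd}=N^{o(1)}$. Let $\rho$ be the spectral measure of $-\Delta\mathcal A$ associated with $\chi$, and put
$$\rho_N(d\lambda)=(1+\tau\lambda/c)^{-d}\rho(d\lambda),\qquad a_{jk}=\int(-\lambda/c)^je^{-k\lambda}\rho_N(d\lambda).$$
Let $H$ be the polynomial (4.3) with $a_{jk}$ in place of $\widehat a_{jk}$. We show that $\widehat H$ is close to $H$, and that $H$ is small only near $c$.

*Step 1: the estimated resolvent.* Define $\mathcal G$ like $\widehat{\mathcal G}$, with $S_0$ and $m$ in place of $\widehat S_0$ and the empirical measure. It is the Green operator of $-\mathcal A_0$ on $I$ with zero boundary values. So $R=\mathcal G(\tau+\mathcal G)^{-1}$ is the resolvent $(1-\tau\mathcal A_0)^{-1}$ with killing at $x_\pm$. In particular, $R$ is a contraction in sup norm.

The same is true of $\widehat R$. Indeed, suppose that $\tau u=\widehat{\mathcal G}(\phi-u)$. Then $u$ vanishes at $x_\pm$ and is piecewise affine in $\widehat S_0$. At an interior observation, its slope jumps by a positive multiple of $u-\phi$. A positive maximum is attained at such an observation, and there $u\le\phi$. A negative minimum is treated in the same way, so $\|u\|_\infty\le\|\phi\|_\infty$. Since $\widehat{\mathcal G}$ has finite rank, this also proves that $\tau+\widehat{\mathcal G}$ is invertible.

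Let $\delta$ be the sum of $\|\widehat S_0-S_0\|_\infty$ and
$$\sup_{z\in I}\big|N^{-1}\#\{i<n:Y_i\in[x_-,z]\}-m([x_-,z])\big|.$$
The supremum is $\preceq N^{-1/2}$, by Lemma 3 on a grid and monotonicity. With Lemma 5(d), this gives $\delta\preceq\varepsilon h$.

Integration by parts gives $\|(\widehat{\mathcal G}-\mathcal G)\phi\|_\infty\le C\delta\|\phi\|_{C^1}$. The identity $R\phi=\tau^{-1}\mathcal G(\phi-R\phi)$ gives $\|R^k\chi\|_{C^1}\le C/\tau$ for all $k$. Finally,
$$\widehat R-R=\tau^{-1}(1-\widehat R)(\widehat{\mathcal G}-\mathcal G)(1-R).$$
By telescoping, $\|\widehat R^k\chi-R^k\chi\|_\infty\le Ck\tau^{-2}\delta$. Let $g_j=\tau^{-j}(R-1)^jR^{d-j}\chi$, extended by zero outside $I$. Uniformly in $j\le d$,
$$\|\widehat g_j-g_j\|_\infty\preceq\varepsilon h,\qquad\|g_j\|_\infty\le N^{o(1)}.$$
Lemma 3 now yields, uniformly in $j\le d$ and $1\le k\le2k_0$,
$$\widehat a_{jk}-\langle g_j,P_{k\Delta}\chi\rangle\preceq\varepsilon h.\tag{A.10}$$

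*Step 2: removing the killing.* Let $R_\infty=(1-\tau\mathcal A_0)^{-1}$ be the resolvent on the whole of $\mathfrak D$. Then $R_\infty^k\chi(z)=\mathbf E^z\chi(X_\vartheta)$, where $\vartheta$ is an independent sum of $k$ exponential times, each with mean $\tau\Delta/c$. The function $R^k\chi$, extended by zero, is the same expectation restricted to paths that stay in $\operatorname{int}I$.

The two differ only through paths that travel from $\{x_-,x_+\}$ to the support of $\chi$ within time $\vartheta$. For $k\le d$, we have $\mathbf P(\vartheta>\sqrt\tau)\le2^de^{-1/(C\sqrt\tau)}$. The coefficients are bounded on $J$. By the exponential martingale inequality, the journey is made within time $\sqrt\tau$ with probability at most $Ce^{-1/(C\sqrt\tau)}$. Therefore
$$\sup_{\mathfrak D}|R_\infty^k\chi-R^k\chi|\le C2^de^{-(\log N)^2/C},\qquad k\le d.$$
We also have $\int P_{k\Delta}\chi\,dm=\int\chi\,dm$. By the spectral theorem,
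$$\langle\tau^{-j}(R_\infty-1)^jR_\infty^{d-j}\chi,\ P_{k\Delta}\chi\rangle=a_{jk}.$$
So (A.10) gives $\widehat a_{jk}-a_{jk}\preceq\varepsilon h$.

The Hermite polynomials satisfy $|He_j(z)|\le(|z|+\sqrt j)^j$, and $v\ge1$. Hence $|\omega^{(j)}(t)|\le(d+|t-k_0|)^j\omega(t)$ for $j\le d$. Since $Q$ has nonnegative coefficients,
$$\sum_{j=0}^d\frac{|z|^j}{j!}\big|[Q^{(j)}(D)\omega](t)\big|\le(1+|z|)^d(CM+|t-k_0|)^d\omega(t).\tag{A.11}$$
It follows that
$$\sup_{[0,M]}|\widehat H-H|\preceq\varepsilon h.\tag{A.12}$$

*Step 3: completing the sum over lags.* By Taylor's formula for $Q$,
$$H(\theta)=\int\sum_{1\le k\le2k_0}e^{-k\lambda}[Q(D-\theta\lambda/c)\omega](k)\ \rho_N(d\lambda).$$
Since $k_0/v=2M$ and $k_0^2/(2v)=2\log N$,
$$e^{-k\lambda}\omega(k)=N^{-2}e^{k(2M-\lambda)}e^{-k^2/(2v)}.$$
This is at most $N^{-2}e^{-k^2/(2v)}$ if $\lambda>2M$ and $k\ge1$, and also if $\lambda\le2M$ and $k\le0$. For $k>2k_0$ and $\lambda\ge0$, it is at most $N^{-2}e^{-(k-2k_0)^2/(2v)}$. In addition,
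$$\int(1+M\lambda/c)^d\rho_N(d\lambda)\le C(M/\tau)^d=N^{o(1)}.$$
By (A.11), we may therefore restrict the integral to $\lambda\le2M$ and extend the sum to all $k\in\mathbb Z$. The error is $N^{-2+o(1)}$, uniformly in $\theta\in[0,M]$.

*Step 4: cancelling the aliases.* Fix $\lambda\le2M$. Put $\Psi(t)=e^{-\lambda t}\omega(t)$ and $y=\lambda(1-\theta/c)$, so that $|y|\le CM^2$. The summand equals $[Q(D+y)\Psi](k)$. Poisson's summation formula gives
$$\sum_{k\in\mathbb Z}[Q(D+y)\Psi](k)=\sum_{l\in\mathbb Z}Q(y+2\pi\mathrm il)\Psi_l,\qquad\Psi_l=\int\Psi(t)e^{-2\pi\mathrm ilt}dt.$$
Since $\Psi$ is Gaussian,
$$|\Psi_l|=\Psi_0e^{-2\pi^2l^2v},\qquad\Psi_0=\sqrt{2\pi v}\,e^{-\lambda k_0+\lambda^2v/2}\in\big[e^{-\lambda k_0},\sqrt{2\pi v}\big].$$

The term $l=0$ is $Q(y)\Psi_0$, and $Q(y)/y\ge1$.

For $1\le|l|\le M$, one of the $d$ linear factors of $Q(y+2\pi\mathrm il)$ is $y$, and the others are $O(M^2)$. These terms have a real sum, whose absolute value is at most
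$$2M(CM^2)^de^{-2\pi^2v}|y|\Psi_0\le\tfrac12|y|\Psi_0 .$$
The inequality holds because $v/(M\log M)\to\infty$.

The terms with $|l|>M$ sum to at most $N^{o(1)}e^{-2\pi^2M^2v}=O(N^{-2})$.

Integrating in $\lambda$, we obtain, uniformly on $[0,M]$,
$$H(\theta)=(1-\theta/c)\,\Sigma_N(\theta)+O(N^{-1}),\qquad\Sigma_N(\theta)\ge\frac12\int_{[0,2M]}\lambda e^{-\lambda k_0}\rho_N(d\lambda).\tag{A.13}$$

*Step 5: conclusion.* We have $\int\lambda\,\rho(d\lambda)=\Delta\int\chi'^2/S'>0$. So $\rho$ charges some fixed interval $[\lambda_1,\lambda_2]\subset(0,\infty)$. On this interval, $(1+\tau\lambda/c)^{-d}\to1$ and $e^{-\lambda k_0}\ge N^{-2\lambda_2/M}$. Hence $\inf_\theta\Sigma_N(\theta)\ge N^{-o(1)}$.

Eventually $c\le M$, so $|\widehat H(\widehat c)|\le|\widehat H(c)|\preceq\varepsilon h$ by (A.12) and (A.13). Using these two relations once more gives $1-\widehat c/c\preceq\varepsilon h=(Nh)^{-1/2}$. ∎

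**Proof of Theorem 3:** By Lemma 5(b), $Z_1\preceq\varepsilon$ and $Z_2\preceq\varepsilon/h$. Compare (4.4) with (4.1), using Theorem 2 and parts (a) and (c) of Lemma 5. Uniformly on $I$,
$$\widehat\sigma^2-\sigma^2+\sigma^2Z_1\preceq\varepsilon h^{1/4},\qquad\widehat\mu-\mu+\tfrac12\sigma^2Z_2\preceq\varepsilon h^{-1/4}.\tag{A.14}$$
The stated bounds follow, and (A.6) gives convergence. ∎

**Proof of Theorem 4:** By (A.6), the remainders in (A.14) are almost surely $o(\varepsilon)$ and $o(\varepsilon/h)$, respectively. Apply Lemma 4 with $f=f_x$ and with $\psi$ an arbitrary linear combination of $K_*'$ and $K_*''$. The conditional variance of $f_x(Y_1)$ is continuous because $F$ is. Since $\int K_*'K_*''=0$, (A.7) and the Cramér–Wold device give
$$\sqrt{Nm(x)}\,\big(h^{5/2}Z_2(x),\ h^{3/2}Z_1(x)\big)\Rightarrow\mathbf N\big(0,\ V(x)\operatorname{diag}(\kappa_2,\kappa_1)\big).$$
Combine this with (A.14) and with the fact that $\overline L_X(T,x)/(\Delta Nm(x))\to1$ a.s. ∎

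**Proof of Corollary 1:** Lemma 5(b) gives $\widehat V(x)\to V(x)$ a.s. Now apply Theorems 1, 3 and 4. ∎

**Proof of Corollary 2:** The ratio limit theorem gives $N/n\to1/m(\mathfrak D)$ a.s. Now apply Theorems 1 and 4. ∎

## APPENDIX B: NOTATION

| Symbol | Meaning |
|---|---|
| $\Rightarrow$ | convergence in law |
| $a\preceq b$ | for each $\eta>0$, a.s. $\lvert a\rvert\le N^\eta b$ for all large $n$ |
| $\partial_1,\ \partial_2$ | derivatives in the first and second argument |
| $\mathbf E^x,\ \operatorname{Var}^x$ | mean and variance given $X_0=x$ |
| $\mathbf E^m$ | $\int m(dx)\,\mathbf E^x$ |
| $\langle\cdot,\cdot\rangle$ | inner product of $L^2(m)$ |
| $N$ | number of observations in $J$ before time $T$ |
| $\varepsilon$ | $(Nh^3)^{-1/2}$ |
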